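\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{center}
\Large\bf On the consistency of least squares in the RKHS functional linear model: a short proof
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Berrendero, Cholaquidis and Cuevas showed that the slope function of their general functional linear model can be estimated, almost surely and in the RKHS norm, by least squares on a growing grid. A short, self-contained proof of this theorem is given. It uses one scalar exponential bound and the normal equations. The argument also improves the rate by a factor equal to the number of grid points, under weaker assumptions. Two slips in the printed hypotheses are corrected to agree with the original proof, and examples show that the statement is false if either is left in place.
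\end{abstract}

\section{Introduction}

A simple way to predict a real variable $Y$ from a random function $X=X(t)$ is to record $X$ at $p$ points and fit a multiple regression. It is natural to ask what this procedure estimates when $p$ grows with the sample size. An answer was given by \citet{bcc}, henceforth BCC, using a model based on Reproducing Kernel Hilbert Spaces (RKHS). See \citet{bbc} for an earlier use of that model and \citet{berlinet} for the RKHS background.

\medskip
\noindent\textit{Some notation}

Let $Y$ and $X(t)$, $t\in[0,1]$, be centered and square integrable, with $K(s,t)=\E(X(s)X(t))$ continuous. The RKHS of $K$ is $H_K$, with inner product $\langle\cdot,\cdot\rangle_K$ and norm $\|\cdot\|_K$. The data $(X_i,Y_i)$, $i\geq1$, are independent copies of $(X,Y)$, and $\E_n$ stands for the average over the first $n$ of them. The $\ell^1$ and Euclidean norms of a vector are $|\cdot|_1$ and $|\cdot|_2$.

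We write $Z\in SG(\sigma^2)$ if $\E e^{sZ}\leq e^{\sigma^2s^2/2}$ for all real $s$. This implies $\PP(|Z|>u)\leq2e^{-u^2/(2\sigma^2)}$. Conversely, a centered variable with a tail bound $C_1e^{-C_2u^2}$ is in $SG(\sigma^2)$ for some $\sigma$; see \citet[Ch.~1]{rh}.

\medskip
\noindent\textit{The aim of this note. Some related work}

We give a simpler proof of the main result of BCC, their Theorem 3. The original proof has three ingredients: the limit of the largest eigenvalue of the discretized covariance, found by an Arzel\`a--Ascoli argument; a matrix Bernstein inequality, applied after truncation; and a covering of the unit sphere of $\mathbb{R}^p$. None of them is needed. We treat the regression error as one more coordinate of the design and bound a single number, the largest error among the sample second moments of these $p+1$ variables. The normal equations turn this number directly into a bound in the RKHS norm.

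The underlying ideas are known in multiple regression. Comparing two Gram matrices entry by entry, through the $\ell^1$ norm, is a device from the Lasso literature; see \citet[Sect.~10.1]{vdgb}. The closest results we know are two deterministic inequalities for least squares. That of \citet[Cor.~3.1]{k18} uses entrywise errors, but it is in the Euclidean norm and involves the size of the true coefficients. That of \citet[Th.~2.1]{k19} is in the norm needed here, but it requires an operator norm bound for the standardized sample covariance matrix. Step 2 of our proof does the work of both in one display, with no matrix inverses, square roots or operator norms. Step 1 is Bernstein's classical argument, at the only value of the parameter we need.

For bounded regressors, \citet[Th.~5.1]{vdg} obtains a similar rate in probability, under a milder growth condition, by matrix concentration; see also \citet{hkz}. No result from these papers is used below. All references to BCC concern the arXiv text of 2020; we have not consulted the later journal version \citep{bcc24}.

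\medskip
\noindent\textit{How this note is organized}

Section \ref{sec:setting} describes the estimator and the statement to be proved. The proof is in Section \ref{sec:proof}, followed by a short proof of the other consistency theorem of BCC. Section \ref{sec:conclusions} sums up. The appendix contains two counterexamples, on which the consistency proofs do not depend.

\section{The model and its discretization}\label{sec:setting}

\subsection{The least squares estimator on a grid}

The assignment $K(t,\cdot)\mapsto X(t)$ preserves inner products. It therefore extends to a linear isometry $f\mapsto\langle X,f\rangle_K$ from $H_K$ into $L^2(\Omega)$, the inverse of Lo\`eve's isometry. The model is
\begin{equation}\label{model}
Y=\langle X,\alpha\rangle_K+\varepsilon,\qquad \alpha\in H_K,\qquad \E(\varepsilon X(t))=0\ \text{ for all }t.
\end{equation}

Let $T_p=\{t_{1,p},\ldots,t_{p,p}\}$ be nested grids whose union is dense in $[0,1]$. Let $K_{T_p}$ be the matrix with entries $K(t_{j,p},t_{k,p})$ and $\gamma_p$ its smallest eigenvalue (called $\gamma_{p,p}$ in BCC). Put
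\[
\alpha_p=\sum_{j=1}^p\beta_{j,p}K(t_{j,p},\cdot),\qquad
\hat\alpha_p=\sum_{j=1}^p\hat\beta_{j,p}K(t_{j,p},\cdot),\qquad
e_p=Y-\sum_{j=1}^p\beta_{j,p}X(t_{j,p}).
\]
Here $\alpha_p$ is the orthogonal projection of $\alpha$ on $H_p=\operatorname{span}\{K(t,\cdot):t\in T_p\}$; other choices are treated in Remark \ref{rem:other}. The vector $\hat\beta_p$ is any minimizer of $b\mapsto\E_n\big[(Y-\sum_jb_jX(t_{j,p}))^2\big]$. We record two standard properties of the projection.

\begin{lemma}\label{lem:proj}
(a) $\E(X(t)e_p)=0$ for all $t\in T_p$. (b) $\|\alpha-\alpha_p\|_K\to0$ as $p\to\infty$.
\end{lemma}

\begin{proof}
Since $e_p=\langle X,\alpha-\alpha_p\rangle_K+\varepsilon$, we have $\E(X(t)e_p)=\langle K(t,\cdot),\alpha-\alpha_p\rangle_K$, which gives (a). If $f\in H_K$ is orthogonal to every $H_p$, it vanishes on $\bigcup_pT_p$. It is also continuous, because $|f(s)-f(t)|^2\leq\|f\|_K^2\,(K(s,s)-2K(s,t)+K(t,t))$. Hence $f=0$. So the increasing union of the $H_p$ is dense in $H_K$, which gives (b).
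\end{proof}

\subsection{The statement to be proved}

Let $p=p_n$. Call a sequence $\nu_n\to\infty$ \emph{admissible} if $n\gamma_p/(p^2\nu_n\log n)\to\infty$. Theorem 3 of BCC asserts that, for every admissible sequence, almost surely (a.s.)
\begin{equation}\label{target}
\nu_n\|\hat\alpha_p-\alpha_p\|_K^2\to0
\quad\text{and, eventually,}\quad
\|\alpha-\hat\alpha_p\|_K^2\leq\max\big\{\nu_n^{-1},\mathcal{O}(\|\alpha-\alpha_p\|_K^2)\big\},
\end{equation}
under the following hypotheses:
\begin{itemize}
\item[(H1)] $e_p\in SG(\sigma_p^2)$, with $\sigma_p^2\leq C_0$ for all $p$;
\item[(H2)] $\sup_t|X(t)|$ has sub-Gaussian tails;
\item[(H3)] $p\to\infty$ and $n\gamma_p^2/(p^2\log^3n)\to\infty$.
\end{itemize}

The printed statement has $\sigma_p^2\geq C_0$ in (H1) and no absolute value in (H2). We have written the hypotheses as the original proof uses them: it needs a tail bound for the errors that is uniform in $p$, and it applies (H2) to $\max_j|X(t_{j,p})|$. The following result, proved in the appendix, shows that neither printed form can be kept.

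\begin{proposition}\label{prop:counter}
The convergence in \eqref{target} can fail in each of these situations:
\begin{itemize}
\item[(a)] {\rm(H1)} and {\rm(H3)} hold, and $\sup_tX(t)$ is a bounded random variable;
\item[(b)] {\rm(H2)} and {\rm(H3)} hold, and $e_p\in SG(\sigma_p^2)$ with $\sigma_p^2\geq1$ for all $p$.
\end{itemize}
\end{proposition}

\section{Almost sure consistency}\label{sec:proof}

\subsection{The estimator based on discretization}

Hypotheses (H1)--(H3) imply all the assumptions of the next theorem, so it contains Theorem 3 of BCC.

\begin{theorem}\label{th:main}
Under model \eqref{model}, assume that
\begin{itemize}
\item[(i)] for each $p$, $e_p\in SG(\sigma_p^2)$ for some $\sigma_p>0$;
\item[(ii)] there are $C_1,C_2>0$ with $\PP(|X(t)|>u)\leq C_1e^{-C_2u^2}$ for all $t\in[0,1]$ and $u>0$;
\item[(iii)] $p\to\infty$ and $n\gamma_p^2/(p^2\log n)\to\infty$.
\end{itemize}
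Let $\kappa=\max\{6,(C_1+1)/C_2\}$. Then, a.s., for all large $n$,
\begin{equation}\label{rate}
\|\hat\alpha_p-\alpha_p\|_K^2\leq64\kappa^2\sigma_p^2\,\frac{p\log n}{n\gamma_p}.
\end{equation}
If $\sigma_p^2$ is bounded, or merely $\sigma_p^2=\mathcal{O}(p)$, then \eqref{target} holds for every admissible $\nu_n$, and $\|\alpha-\hat\alpha_p\|_K\to0$ a.s.
\end{theorem}

\begin{proof}
Put $Z_0=e_p/\sigma_p$ and $Z_j=X(t_{j,p})$ for $1\leq j\leq p$, and define
\[
\Delta_{jk}=\E_n(Z_jZ_k)-\E(Z_jZ_k),\qquad \delta_n=\max_{0\leq j,k\leq p}|\Delta_{jk}|.
\]
By (i), (ii) and the choice of $\kappa$, for $0\leq j\leq p$,
\[
\E e^{Z_j^2/\kappa}=1+\int_0^\infty e^v\,\PP(Z_j^2>\kappa v)\,dv\leq2.
\]

\noindent\emph{Step 1: a bound for $\delta_n$.} Let $\xi=\pm Z_jZ_k/\kappa$ and $s=\sqrt{(\log n)/n}\leq1$. As $|\xi|\leq(Z_j^2+Z_k^2)/(2\kappa)$, the Cauchy--Schwarz inequality gives $\E e^{|\xi|}\leq2$. The exponential series shows that $e^{s\xi}\leq1+s\xi+s^2(e^{|\xi|}-1)$, so $\E e^{s\xi}\leq\exp(s\E\xi+s^2)$. By Markov's inequality,
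\[
\PP(\E_n\xi-\E\xi>4s)\leq e^{-4ns^2}\big(\E e^{s(\xi-\E\xi)}\big)^n\leq e^{-3ns^2}=n^{-3}.
\]
Hence $\PP(\delta_n>4\kappa s)\leq2(p+1)^2n^{-3}$. This is summable, since (iii) and $\gamma_p\leq\max_tK(t,t)$ give $p^2=o(n)$. By the Borel--Cantelli lemma, a.s.,
\begin{equation}\label{delta}
\delta_n\leq4\kappa\sqrt{(\log n)/n}\quad\text{for all large }n.
\end{equation}

\noindent\emph{Step 2: the normal equations.} Let $d=(\hat\beta_p-\beta_p)/\sigma_p$ and $D=\|\hat\alpha_p-\alpha_p\|_K/\sigma_p$. Then $D^2=d'K_{T_p}d$, and so $|d|_1^2\leq p|d|_2^2\leq(p/\gamma_p)D^2$. The normal equations are $\sum_{k=1}^p\E_n(Z_jZ_k)d_k=\E_n(Z_jZ_0)$ for $1\leq j\leq p$. As $\E(Z_jZ_0)=0$ by Lemma \ref{lem:proj}(a), they read $(K_{T_p}d)_j=\Delta_{j0}-\sum_{k=1}^p\Delta_{jk}d_k$. Multiplying by $d_j$ and summing over $j$,
\begin{equation}\label{key}
D^2\leq\delta_n|d|_1+\delta_n|d|_1^2\leq\delta_n\sqrt{p/\gamma_p}\,D+\delta_n(p/\gamma_p)D^2.
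\end{equation}
By \eqref{delta} and (iii), a.s., $\delta_np/\gamma_p\leq1/2$ for large $n$. Then \eqref{key} gives $D\leq2\delta_n\sqrt{p/\gamma_p}$, and \eqref{rate} follows from \eqref{delta}.

Finally, if $\sigma_p^2=\mathcal{O}(p)$, the right side of \eqref{rate} tends to zero by (iii), and it is $o(\nu_n^{-1})$ for every admissible $\nu_n$. The remaining claims follow from Lemma \ref{lem:proj}(b) and the identity $\|\alpha-\hat\alpha_p\|_K^2=\|\alpha-\alpha_p\|_K^2+\|\hat\alpha_p-\alpha_p\|_K^2$.
\end{proof}

\begin{remark}\label{rem:other}
BCC introduce the coefficients $\beta_{j,p}$ only through the property $\|\alpha-\alpha_p\|_K\to0$. The first claim in \eqref{target} cannot hold for all such choices, since $\hat\alpha_p$ does not depend on the choice, while $\alpha_p$ can be shifted by a multiple of $K(t_{1,1},\cdot)$ that tends to zero arbitrarily slowly.

The second claim does hold for every $\alpha_p\in H_p$ whose errors $e_p$ satisfy (H1). Step 1 is unchanged, and the right side of \eqref{key} gains the term
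\[
\sum_{j=1}^pd_j\E(Z_jZ_0)=\sigma_p^{-2}\langle\hat\alpha_p-\alpha_p,\alpha-\alpha_p\rangle_K\leq D\,\|\alpha-\alpha_p\|_K/\sigma_p.
\]
With the triangle inequality, this yields $\|\alpha-\hat\alpha_p\|_K\leq3\|\alpha-\alpha_p\|_K+o(\nu_n^{-1/2})$ a.s.
\end{remark}

\begin{remark}
The last step of the original proof handles the errors as in a fixed design, which presupposes that $e_p$ is centered given $\mathcal{G}_p=\sigma(X(t):t\in T_p)$. Our proof needs only Lemma \ref{lem:proj}(a). When $\E(e_p\mid\mathcal{G}_p)=0$ does hold for all $p$, no upper bound on $\sigma_p$ has to be assumed in Theorem \ref{th:main}. Indeed, by (i) and (ii), $Y=e_1+\beta_{1,1}X(t_{1,1})\in SG(\tau^2)$ for some $\tau$. The Jensen and Cauchy--Schwarz inequalities then give $e_p=Y-\E(Y\mid\mathcal{G}_p)\in SG(4\tau^2)$ for all $p$.
\end{remark}

\subsection{The estimator based on regularization}

The other consistency theorem of BCC, which is independent of the above, also has a brief proof. Let $X$ be a random element of $L^2[0,1]$, whose norm and inner product are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$. Note that $\E\|X\|_2^2=\int_0^1K(t,t)\,dt<\infty$ and that \eqref{model} gives $\alpha=\E(YX)$. Put
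\[
\mathcal{K}g=\E(\langle X,g\rangle_2X),\qquad \widehat{\mathcal{K}}g=\E_n(\langle X,g\rangle_2X),\qquad \tilde\alpha=\E_n(YX).
\]
The Tikhonov estimator is $\hat\alpha=\mathcal{R}\tilde\alpha$, where $\mathcal{R}=(\widehat{\mathcal{K}}+\lambda_nI)^{-1}\widehat{\mathcal{K}}$ and $\lambda_n\to0$. Theorem 2 of BCC gives $\|\hat\alpha-\alpha\|_2\to0$ in probability when $\lambda_n^2\sqrt n\to\infty$ and $\E\|X\|_2^4<\infty$. Both conditions can be dropped by approximating $\alpha$ from the range of $\mathcal{K}$, a usual device in regularization theory \citep{ehn}.

\begin{proposition}
If $\lambda_n>0$ and $\lambda_n\to0$, then $\|\hat\alpha-\alpha\|_2\to0$ a.s.
\end{proposition}

\begin{proof}
We have $0\leq\mathcal{R}\leq I$ and $(I-\mathcal{R})\widehat{\mathcal{K}}=\lambda_n\mathcal{R}$. So, for any $g\in L^2[0,1]$,
\[
\hat\alpha-\alpha=\mathcal{R}(\tilde\alpha-\alpha)-(I-\mathcal{R})(\alpha-\widehat{\mathcal{K}}g)-\lambda_n\mathcal{R}g.
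\]
Averages of i.i.d.\ integrable elements of a separable Hilbert space converge a.s.\ to their mean (Mourier's strong law). Thus $\tilde\alpha\to\alpha$ and $\widehat{\mathcal{K}}g\to\mathcal{K}g$, and $\limsup_n\|\hat\alpha-\alpha\|_2\leq\|\alpha-\mathcal{K}g\|_2$ a.s. If $\mathcal{K}f=0$, then $\langle X,f\rangle_2=0$ a.s., so $\langle\alpha,f\rangle_2=0$. Hence $\alpha$ lies in $(\ker\mathcal{K})^\perp$, the closure of the range of $\mathcal{K}$. Now let $g$ run through a sequence with $\mathcal{K}g\to\alpha$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

\begin{itemize}
\item[(a)] The RKHS consistency of least squares on a grid follows from the scalar estimate \eqref{delta} and the deterministic inequality \eqref{key}.
\item[(b)] Working in the RKHS norm throughout avoids the largest eigenvalue of $K_{T_p}$. This removes the longest lemma of the original proof and, for bounded $\sigma_p$, improves the rate from $p^2\log n/(n\gamma_p)$ to $p\log n/(n\gamma_p)$.
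\item[(c)] As there is no truncation, $\log^3n$ becomes $\log n$ in the growth condition, and the tail assumption concerns only the individual variables $X(t)$.
\end{itemize}

\appendix
\section{Appendix: Proof of Proposition \ref{prop:counter}}

Both examples use one construction. Take distinct points $t_1,t_2,\ldots$, dense in $[0,1]$, and let $T_p=\{t_1,\ldots,t_p\}$. Given independent centered variables $V_j$ with $0<\E V_j^2\leq4^{-j}$, put
\[
X(t)=\sum_{j\geq1}V_j\phi_j(t),\qquad \phi_j(t)=\prod_{k<j}|t-t_k|\in[0,1].
\]
The paths of $X$ are a.s.\ continuous, and so is its covariance. The vector $(X(t_1),\ldots,X(t_p))$ is the image of $(V_1,\ldots,V_p)$ under the invertible triangular matrix $(\phi_j(t_i))_{i,j\leq p}$. Thus regression on the grid amounts to regression on $V_1,\ldots,V_p$. If $b_j$ and $\hat b_j$ are the population and sample coefficients of the latter, then
\begin{equation}\label{constr}
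\|\hat\alpha_p-\alpha_p\|_K^2=\sum_{j\leq p}(\hat b_j-b_j)^2\,\E V_j^2,\qquad \gamma_p\geq c_p\min_{j\leq p}\E V_j^2,
\end{equation}
where $c_p>0$ depends only on $t_1,\ldots,t_p$. Model \eqref{model} holds for any centered $Y\in L^2(\Omega)$, by projection on the closed span of the $X(t)$.

\medskip
\noindent\textit{Proof of (a).}
Let $p_n$ increase from $1$ to $\infty$ by unit steps, so slowly that $p4^p/c_p=\mathcal{O}(\log n)$. Let $n_p\geq p$ be the first $n$ with $p_n=p$, and $q_j=1/(2n_j^2)$. Take independent variables $Y\sim N(0,1)$, $B_j\sim\text{Bernoulli}(q_j)$ and $U_j$ uniform on $[0,1]$, and put
\[
V_j=2^{-j}q_j^{-1/2}(q_j-B_j)U_j.
\]
Then $\alpha=0$ and $e_p=Y$, so (H1) holds. Since $4^{-j}/6\leq\E V_j^2\leq4^{-j}$, we get $p/\gamma_p=\mathcal{O}(\log n)$. Hence (H3) holds and $\nu_n=\sqrt n$ is admissible. Also $V_j\leq2^{-j}$, so $V_1\leq\sup_tX(t)\leq1$, and the supremum is bounded.

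Take $n=n_p$. The $n\times p$ matrix of sampled values of $V_1,\ldots,V_p$ has full rank a.s., because its entries are independent and have densities. With probability at least $1-1/n$, all $n$ copies of $B_p$ vanish, and then its last column has squared norm at most $4^{-p}/n$. Given such a design, $\hat b_p$ is centered normal with variance at least $4^pn$. By \eqref{constr}, $\|\hat\alpha_p-\alpha_p\|_K^2\geq4^{-p}\hat b_p^2/6\to\infty$ in probability along $n_p$.\qed

\medskip
\noindent\textit{Proof of (b).}
Let $R_j,R_j'$ be uniform random signs and $B_j\sim\text{Bernoulli}(1/h_j)$, all independent. The integers $h_j\geq3$ will be chosen inductively. Put
\[
W_j=R_j+\sqrt{h_j}\,B_jR_j',\qquad V_j=2^{-j}\sqrt{(\log h_j)/h_j}\;W_j,\qquad Y=\sum_{j\geq1}2^{1-j}R_j.
\]
Then $\E W_j^2=2$ and $\E V_j^2\leq4^{-j}$. We have $\sup_t|X(t)|\leq1+M$, where $M=\sum_j2^{-j}B_j\sqrt{\log h_j}$. By convexity, $\E e^{M^2}\leq\sum_j2^{-j}\E h_j^{B_j}\leq2$, so (H2) holds. The error $e_p=Y-\sum_{j\leq p}2^{-j}W_j$ is centered and bounded, so it is in $SG(\sigma_p^2)$ for some $\sigma_p\geq1$. Note that $\gamma_p$ and the law of $(Y,W_1,\ldots,W_p)$ depend only on $h_1,\ldots,h_p$.

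Suppose $h_1,\ldots,h_{p-1}$ have been chosen. Let $A=16^{p+1}p^3/c_p$ and let $S_k$ be a random walk with standard normal steps. By the law of the iterated logarithm, there is $m$ with $\PP(\max_{k\leq m}S_k^2/k>A)>1/2$. Now let $h=h_p\to\infty$ and put $N=h^3$. We can write
\[
\xi:=W_pe_p=GW_p+2^{-p}(1-hB_p),
\]
where $G$ is centered, bounded uniformly in $h$, and independent of $(R_p,R_p',B_p)$. Thus $\E\xi=0$, $v:=\E\xi^2\geq4^{-p}h/2$ and $|\xi|=\mathcal{O}(h)=o(\sqrt{Nv})$. Lindeberg's central limit theorem, applied to $m$ consecutive blocks of $N$ observations, shows that $(\sqrt{kN/v}\;\E_{kN}\xi)_{k\leq m}$ converges in law to $(S_k/\sqrt k)_{k\leq m}$.

By Chebyshev's inequality, $\sum_{j\leq p}(\E_{kN}(W_pW_j))^2\to4$ in probability for each $k\leq m$. Let $d_j$ be the estimation error in the coefficient of $W_j$. One of the normal equations is $\E_n\xi=\sum_jd_j\E_n(W_pW_j)$, and $\|\hat\alpha_p-\alpha_p\|_K^2=2\sum_jd_j^2$. So, with probability tending to one, $(\E_n\xi)^2\leq4\|\hat\alpha_p-\alpha_p\|_K^2$ for $n=N,2N,\ldots,mN$. Therefore, for large $h$, the event
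\[
F_p=\Big\{\|\hat\alpha_p-\alpha_p\|_K^2\geq\frac{A\,4^{-p}h}{8n}\ \text{ for some sample size }n\in[h^3,h^4]\Big\}
\]
has probability at least $1/2$. For large $h$, \eqref{constr} also gives $\gamma_p\geq2c_p4^{-p}(\log h)/h$, and hence $N\gamma_p^2/(p^2\log^3N)\geq p$. Fix $h_p$ with these properties and, if $p>1$, with $h_p^3>h_{p-1}^4$.

Set $p_n=p$ for $h_p^3\leq n<h_{p+1}^3$, and $\nu_n=n\gamma_p/(p^3\log n)$. Since $n/\log^3n$ increases for $n\geq27$, we have $n\gamma_p^2/(p^2\log^3n)\geq p_n$. So (H3) holds, $\nu_n\geq(\log^2n)/\gamma_p\to\infty$, and $\nu_n$ is admissible. On $F_p$, for some $n\in[h_p^3,h_p^4]$,
\[
\nu_n\|\hat\alpha_p-\alpha_p\|_K^2\geq\frac{2nc_p4^{-p}\log h_p}{4p^3h_p\log h_p}\cdot\frac{A\,4^{-p}h_p}{8n}=1.
\]
Since $\PP(\limsup_pF_p)\geq1/2$, the a.s.\ convergence in \eqref{target} fails.\qed

\end{document}
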